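\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{\tilde q}
\newcommand{\tx}{\tilde x}

\title{A Direct Energy Analysis of a Sliding-Manifold Tracking Controller
for Fully-actuated Mechanical port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the tracking theorem of
Reyes-B\'aez, van der Schaft and Jayawardhana for fully-actuated mechanical
port-Hamiltonian systems with uniformly bounded and positive inertia. One
energy balance and one completed square replace the virtual system and the
contraction theorems of the original argument. For their controller, written
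with its Coriolis terms expanded, the error energy decays at the rate they
state. The error is exponentially stable if their gain condition holds
uniformly, or if it holds pointwise and the reference position is bounded.
The sliding manifold is then attractive, and it is invariant under the
equivalent control. Examples show that these qualifications cannot be
dropped. The same computation also gives a weaker sufficient gain condition.
\end{abstract}

\noindent\emph{Keywords:} Trajectory tracking, port-Hamiltonian systems,
sliding manifold, Lyapunov function, exponential stability

\section{Introduction}

Tracking control of mechanical systems has a long history in the
Euler--Lagrange formalism. \citet{SL} based their design on a sliding
variable, whose kinetic energy has a derivative from which the Coriolis
forces disappear by skew-symmetry. Adding a quadratic term in the position
error produces a strict Lyapunov function; see \citet{SOK} and the related
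analysis of \citet{SH}.

In the port-Hamiltonian (pH) framework, tracking is often approached through
a change of variables. \citet{FSS} build a pH error system by generalized
canonical transformations. \citet{ROS} and \citet{FDM} obtain exponential
tracking after transforming the momenta so that the inertia becomes constant.
For set-point regulation, \citet{CZ} combine such a transformation with a
cross term in the Lyapunov function.

A controller that keeps the configuration-dependent inertia was proposed by
\citet{RSJ}, cited below as RSJ. Their main result, Proposition~1, identifies
the closed-loop error system, gives its rate of convergence and describes a
sliding manifold. The proof embeds the error system in a virtual system and
passes to its variational dynamics. It then applies a Schur complement test,
the differential Lyapunov theorem of \citet{FS} and the partial contraction
theorem of \citet{WS}. Later work develops this method for related
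controllers \citep{RSJP,RSJ22}. We know of no other proof for the original
controller.

In this paper we prove the result using only the product rule and a completed
square. No auxiliary system, contraction theorem, factorization of the
inertia or cross term is needed. The ingredients have clear precedents: our
quadratic form is the contraction metric of RSJ, and we use it in the manner
of \citet{SL} and \citet{SOK}. The simplification comes from evaluating this
form on the tracking error itself.

Four points in the printed statement of RSJ need to be made precise or
corrected.
\begin{enumerate}
\item[(a)] The gradients in the control law stand for their Coriolis
expansions (Remark~\ref{rem:law}).
\item[(b)] The rate $\beta$ is that of the quadratic energy. The rate $2\beta$
in inequality (40) of their proof is too large by a factor of two.
\item[(c)] Since $\beta$ depends on the configuration, exponential decay
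requires some uniformity, which RSJ leave implicit. A uniform gain condition
suffices, and so does a bounded reference position.
\item[(d)] The sliding manifold is invariant under the equivalent control,
as their proof argues. It is not invariant under the full feedback.
\end{enumerate}
Section~\ref{sec:cases} gives a counterexample to the literal or stronger
reading in each case. The proof does not depend on that section.

\section{Preliminaries}

\subsection{Sliding manifolds}

A sliding manifold is the zero set $\Omega(t)=\{x:\sigma(x,t)=0\}$ of a
sliding variable $\sigma$. Under a given feedback it is \emph{invariant} if
$\sigma(t_0)=0$ implies $\sigma(t)=0$ for $t\ge t_0$, and \emph{attractive}
if $\sigma(t)\to0$ along every solution. The feedback is split as
$u=u_{eq}+u_{at}$. The \emph{equivalent control} $u_{eq}$, applied alone,
makes $\Omega$ invariant, and the resulting dynamics on $\Omega$ is the
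\emph{ideal sliding motion}. The term $u_{at}$ is added to obtain
attractivity.

\subsection{Exponential stability and rates}\label{sec:rate}

The origin of a system with state $\tx$ is \emph{exponentially stable} if
there are $C,\gamma,\rho>0$ such that
\begin{equation}\label{eq:es}
|\tx(t)|\le Ce^{-\gamma(t-t_0)}|\tx(t_0)|
\qquad\text{for } t\ge t_0\ge0,\quad |\tx(t_0)|\le\rho .
\end{equation}
The stability is \emph{global} if $\rho=\infty$ is allowed. Suppose that
$c_1|\tx|^2\le W\le c_2|\tx|^2$ and $\dot W\le-\beta_0W$ along these
solutions, with $c_1,c_2,\beta_0>0$. Then $e^{\beta_0t}W$ is nonincreasing,
so \eqref{eq:es} holds with $C=\sqrt{c_2/c_1}$ and $\gamma=\beta_0/2$. We
call $\beta_0$ the \emph{rate}; it plays the role of $\beta$ in Remark~1 of
RSJ.

\subsection{Mechanical port-Hamiltonian systems}

In coordinates $q,p\in\R^n$, let $H=\frac12p^\top M^{-1}(q)p+V(q)$ and
consider
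\begin{equation}\label{eq:plant}
\dot q=\frac{\partial H}{\partial p},\qquad
\dot p=-\frac{\partial H}{\partial q}
-D(q)\frac{\partial H}{\partial p}+G(q)u .
\end{equation}
Throughout, the data are smooth, $G$ is invertible, $D=D^\top\ge0$, and
$m_1I\le M=M^\top\le m_2I$ with constants $m_1,m_2>0$. We omit the argument
$q$ and write $\partial_i=\partial/\partial q_i$. The symbol
$\dot M=\sum_k\dot q_k\partial_kM$ always denotes the derivative along the
actual motion. For $\xi\in\R^n$ define
\[
S_{ij}(\xi)=\tfrac12\sum_k(M^{-1}\xi)_k
\,(\partial_jM_{ik}-\partial_iM_{jk}),\qquad
E(\xi)=S(\xi)-\tfrac12\dot M+D .
\]
The matrix $S(\xi)$, which goes back to \citet{Arimoto}, is skew-symmetric
and linear in $\xi$. Since $\dot q=M^{-1}p$ and
$\partial_i(M^{-1})=-M^{-1}(\partial_iM)M^{-1}$,
\[
(S(p)\dot q)_i
=\tfrac12(\dot M\dot q)_i-\tfrac12\dot q^\top(\partial_iM)\dot q
=\tfrac12(\dot M\dot q)_i+\partial_i(H-V).
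\]
The momentum equation therefore reads
\begin{equation}\label{eq:p}
\dot p=-\nabla V-E(p)\dot q+Gu .
\end{equation}

\section{Trajectory tracking controller}

\emph{Control objective:} Given $q_d\in C^2([0,\infty),\R^n)$, drive the
position error $q-q_d$ and its derivative to zero.

Fix a constant matrix $\Lambda=\Lambda^\top>0$ and a symmetric gain $K_d$,
which may depend smoothly on $q$. Following RSJ, set
\[
\tq=q-q_d,\qquad p_r=M\dot q_d-\Lambda\tq,\qquad
\sigma=p-p_r=M\dot{\tq}+\Lambda\tq,\qquad \tx=(\tq,\sigma).
\]
The objective is met exactly when $\tx\to0$. With the abbreviations
\[
a=\Lambda\tq,\qquad v=M^{-1}p_r,\qquad w=M^{-1}\sigma,
\]
the controller is $u=u_{eq}+u_{at}$, where
\begin{equation}\label{eq:law}
\begin{aligned}
Gu_{eq}&=\dot p_r+\nabla V+E(p_r)v,\\
Gu_{at}&=-K_dw-M^{-1}a+S(\sigma)v+S(p_r)w .
\end{aligned}
\end{equation}
This is a static feedback, because $\dot p_r$ is a function of $(q,p,t)$.

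\begin{remark}\label{rem:law}
Equation (27) of RSJ writes $\frac{\partial H}{\partial q}(q,p_r)$ for
$\nabla V+[S(p_r)-\frac12\dot M]v$, following their (18). It writes
$\frac{\partial}{\partial q}(p_r^\top M^{-1}\sigma)$ for
$S(\sigma)v+S(p_r)w$, as specified in their footnote~4. These expansions have
to be taken as definitions, since in general they differ from the partial
derivatives. As $G$ is invertible, \eqref{eq:law} is the only feedback that
produces the closed loop \eqref{eq:loop} analysed by RSJ.
\end{remark}

\begin{proposition}\label{prop:main}
Consider \eqref{eq:plant} with the controller \eqref{eq:law}, and assume that
for every $q$
\begin{equation}\label{eq:gain}
R:=D+K_d+\tfrac12I-\tfrac14(M^{-1}+M)>0 .
\end{equation}
Let $W=\frac12\tx^\top P\tx$ and
$\beta(q)=\lambda_{\min}(P^{1/2}\Upsilon P^{1/2})$, where
\[
P=\begin{bmatrix}\Lambda&0\\0&M^{-1}\end{bmatrix},\qquad
\Upsilon=\begin{bmatrix}2M^{-1}&M^{-1}-I\\M^{-1}-I&2(D+K_d)\end{bmatrix}.
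\]
\begin{enumerate}
\item The error obeys
\begin{equation}\label{eq:loop}
\dot{\tx}=\begin{bmatrix}-I&I\\-I&-E(\sigma)-K_d\end{bmatrix}
\begin{bmatrix}M^{-1}\Lambda\tq\\M^{-1}\sigma\end{bmatrix}.
\end{equation}
\item Every solution exists for all $t\ge t_0$, the function $\beta$ is
positive, and $\dot W\le-\beta(q)W$. Moreover:
\begin{enumerate}
\item[(U)] If $R\ge\varepsilon I$ for a constant $\varepsilon>0$, the origin
is globally exponentially stable with rate $\inf_q\beta>0$.
\item[(B)] If $q_d$ is bounded, the origin is exponentially stable on every
ball of initial errors. The rate is the infimum of $\beta$ along the
solutions starting in that ball, and it is positive.
\end{enumerate}
\item The manifold $\Omega(t)=\{\sigma=0\}$ is invariant under $u=u_{eq}$,
with ideal sliding motion $\dot q=\frac{\partial H}{\partial p}(q,p_r)$. In
cases (U) and (B) it is attractive for \eqref{eq:loop}.
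\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $\dot q=v+w$ and $v=\dot q_d-M^{-1}a$. Hence
$\dot{\tq}=w-M^{-1}a$, which is the first row of \eqref{eq:loop}. By
linearity of $S$,
\[
E(p)=E(p_r)+S(\sigma)=E(\sigma)+S(p_r).
\]
In \eqref{eq:p}, apply the first expression to $v$ and the second to $w$. For
any input $u$ this gives
\begin{equation}\label{eq:sigma}
\dot\sigma=-E(\sigma)w-S(\sigma)v-S(p_r)w+G(u-u_{eq}).
\end{equation}
Substituting $u-u_{eq}=u_{at}$ gives the second row.

\smallskip
(2) The product rule gives
$\dot W=a^\top\dot{\tq}+w^\top\dot\sigma-\frac12w^\top\dot Mw$. Insert
\eqref{eq:loop}. The terms in $\dot M$ cancel and $w^\top S(\sigma)w=0$, so
\begin{align}
-\dot W&=a^\top M^{-1}a+a^\top(M^{-1}-I)w+w^\top(D+K_d)w\label{eq:balance}\\
&=b^\top M^{-1}b+w^\top Rw,\qquad b:=a+\tfrac12(I-M)w .\label{eq:square}
\end{align}
The form \eqref{eq:balance} is $\frac12z^\top\Upsilon z$ with
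$z=(a,w)=P\tx$. By \eqref{eq:square} and \eqref{eq:gain} it is positive
definite. Thus $\beta>0$ and
\[
-\dot W=\tfrac12\tx^\top P\Upsilon P\tx\ge\beta W .
\]
The bounds on $M$ give $c_1|\tx|^2\le W\le c_2|\tx|^2$ with constants
$c_1,c_2>0$. So $\tx$ stays bounded and the solution is complete.

By Section~\ref{sec:rate} it remains to bound $\beta$ from below. In case
(U), the form \eqref{eq:square} is at least $|b|^2/m_2+\varepsilon|w|^2$,
while $|a|\le|b|+\frac12(1+m_2)|w|$. So $\Upsilon$, like $P$, is uniformly
positive definite, and $\inf\beta>0$. In case (B), the solutions starting in
a ball keep $q=q_d+\tq$ in one compact set, on which the continuous function
$\beta$ has a positive minimum.

\smallskip
(3) Along a solution with $u=u_{eq}$, equation \eqref{eq:sigma} is linear and
homogeneous in $\sigma$. Hence $\sigma(t_0)=0$ forces $\sigma\equiv0$, and
then $\dot q=M^{-1}p_r=\frac{\partial H}{\partial p}(q,p_r)$. This motion is
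complete, since $\dot W=-a^\top M^{-1}a\le0$ along it. Attractivity follows
from item~2.
\end{proof}

\begin{remark}
The virtual system of RSJ is \eqref{eq:loop} with $M$, $E$ and $K_d$
evaluated along one fixed solution. It is linear in its own state, so the
difference of two of its solutions is again a solution, and
\eqref{eq:balance} applies to that difference unchanged. Its contraction in
cases (U) and (B) is thus a consequence of the same energy balance.
\end{remark}

Reweighting the position term in $W$ relaxes the gain condition without
changing the controller.

\begin{proposition}\label{prop:weight}
Instead of \eqref{eq:gain}, assume that there are constants
$c,\varepsilon>0$ such that for every $q$
\[
R_c:=D+K_d+\tfrac12I-\tfrac14\big((cM)^{-1}+cM\big)\ge\varepsilon I .
\]
Then the origin of \eqref{eq:loop} is globally exponentially stable. In
particular, it suffices that $D+K_d\ge kI$ for a constant
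$k>k_*:=(\sqrt{m_2}-\sqrt{m_1})^2/(4\sqrt{m_1m_2})$.
\end{proposition}

\begin{proof}
Let $W_c=\frac c2\tq^\top\Lambda\tq+\frac12\sigma^\top M^{-1}\sigma$ and
$b_c=a+\frac12(c^{-1}I-M)w$. The computation above becomes
\[
-\dot W_c=c\,a^\top M^{-1}a+a^\top(M^{-1}-cI)w+w^\top(D+K_d)w
=c\,b_c^\top M^{-1}b_c+w^\top R_cw .
\]
As in case (U), this is at least a fixed positive multiple of $W_c$. For the
last claim take $c=(m_1m_2)^{-1/2}$. The eigenvalues of $cM$ then lie in
$[\sqrt{m_1/m_2},\sqrt{m_2/m_1}]$, so $R_c\ge(k-k_*)I$.
\end{proof}

\section{Case studies: limits of the statement}\label{sec:cases}

We now justify points (a)--(d) of the Introduction. In all examples $V=0$ and
$G=I$.

\subsection{A unit mass}

Take $n=1$, $D=0$ and $M=\Lambda=K_d=1$. Then $R=1$, $P=I$, $\Upsilon=2I$ and
$\beta=2$. The closed loop is $\dot{\tq}=-\tq+\sigma$,
$\dot\sigma=-\tq-\sigma$, and one solution is
\[
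(\tq,\sigma)=e^{-t}(\cos t,-\sin t).
\]
Here $W=\frac12e^{-\beta t}$ and $|\tx|=e^{-\beta t/2}$. So the rate in
Proposition~\ref{prop:main} is attained and cannot be doubled, which is
point~(b). The same solution starts on $\Omega$ and leaves it at once, which
is point~(d).

\subsection{A rotating inertia}

Take $n=3$ and $q=(q_1,q_2,\theta)$. Let
$J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$,
$Q_\theta=e^{\theta J}$, $M_0=\diag(1,\mu)$, and
\[
M=\diag(Q_\theta M_0Q_\theta^\top,1),\quad
D=\diag(Q_\theta D_0Q_\theta^\top,\delta),\quad
K_d=kI,\quad\Lambda=\lambda I,\quad q_d=(0,0,\omega t).
\]
Write the first two components of $\tq$ and $\sigma$ as $Q_{\omega t}r$ and
$Q_{\omega t}s$. In this rotating frame the closed loop is autonomous. Its
linearization at the origin contains the decoupled block
\begin{equation}\label{eq:lin}
\begin{bmatrix}\dot r\\\dot s\end{bmatrix}
=-\begin{bmatrix}\omega J+\lambda M_0^{-1}&-M_0^{-1}\\
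\lambda M_0^{-1}&\omega B+(D_0+kI)M_0^{-1}\end{bmatrix}
\begin{bmatrix}r\\s\end{bmatrix},
\end{equation}
where $B=J-\frac12(JM_0-M_0J)M_0^{-1}$. The first term of $B$ comes from the
rotation of the frame and the second from $\frac12\dot Mw$.

\emph{Point (a).} Suppose that the two gradients in Remark~\ref{rem:law} are
read as partial derivatives at fixed momenta. Expanding $H(q,p_r+\sigma)$
then gives
\[
\dot\sigma=-M^{-1}a-(D+K_d)w
-\frac{\partial}{\partial q}\big(\tfrac12\sigma^\top M^{-1}\sigma\big).
\]
This loop is also autonomous in the rotating frame. Its last term is
quadratic in $\sigma$, so \eqref{eq:lin} holds with $B$ replaced by $J$.
Choose $\mu=\frac19$, $k=2$, $\delta=0$, $\omega=32$ and
$D_0=\left[\begin{smallmatrix}8&8\\8&8\end{smallmatrix}\right]$. Then
$R\ge\frac29I$, but
\[
\omega J+(D_0+kI)M_0^{-1}=\begin{bmatrix}10&40\\40&90\end{bmatrix}
\]
has negative determinant. At $\lambda=0$ the system matrix is block
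triangular and has a positive eigenvalue. By continuity it has an eigenvalue
with positive real part for small $\lambda>0$. An equilibrium of a smooth
autonomous system with such a linearization is unstable
\citep[Theorem~4.7]{Khalil}.

\emph{Point (c).} Return to the controller \eqref{eq:law}. Choose
$1<\mu\le2$, $k=0$, $\lambda=1$, $\delta=(\mu-1)^2$ and $D_0=\delta I$. Then
\eqref{eq:gain} holds, because $\delta>(\mu-1)^2/(4\mu)$. The system matrix
in \eqref{eq:lin} has the form $\omega N+A$, where $N=-\diag(J,B)$ and $A$ is
real and independent of $\omega$. The eigenvalues of $N$ are $\pm i$ and
$\pm i\nu$, with $\nu=(1+\mu)/(2\sqrt\mu)>1$, so all are simple.

By first-order perturbation theory, a simple eigenvalue $\zeta$ of $N$ with
spectral projector $\Pi$ gives an eigenvalue
$\omega\zeta+\tr(\Pi A)+O(1/\omega)$ of $\omega N+A$ as $\omega\to\infty$.
The projectors for $\pm i\nu$ are complex conjugates, and their sum is the
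projector onto the $s$ coordinates. The real parts of the corresponding
eigenvalues therefore tend to $-\frac\delta2\tr M_0^{-1}>-\delta$. Thus, for
$\mu_j=1+1/j$, we can choose $\omega_j>0$ such that \eqref{eq:lin} has an
eigenvalue with real part greater than $-1/j^2$.

Now let $\mu(\theta)\in(1,2]$ be smooth and equal to $\mu_j$ on successive
separated intervals of length $j\omega_j$, keeping $\delta=(\mu-1)^2$. Let
$q_d=(0,0,\theta_d(t))$ be smooth and cross the $j$th interval at speed
$\omega_j$. The inertia is bounded and \eqref{eq:gain} holds at every point.
The $j$th crossing takes time $j$, and the linearized flow over it has norm
at least $e^{-1/j}$. Estimate \eqref{eq:es} would bound this norm by
$Ce^{-\gamma j}$ for every $j$, which is impossible. Hence the pointwise
condition \eqref{eq:gain} alone does not imply exponential stability.

\section{Conclusions}

The tracking theorem of RSJ, with the four points above made precise, follows
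from two identities. Equation \eqref{eq:sigma} gives the closed loop and the
invariance under the equivalent control. The balance
\eqref{eq:balance}--\eqref{eq:square} gives the gain condition and the energy
decay rate, and hence exponential stability when that condition is uniform or
the reference position is bounded. A weighted form of the same balance shows
that damping above a threshold depending only on $m_2/m_1$ is sufficient.

\begin{thebibliography}{99}

\bibitem[Arimoto(1996)]{Arimoto}
S.~Arimoto (1996). \emph{Control Theory of Non-linear Mechanical Systems}.
Oxford University Press.

\bibitem[Chan-Zheng et~al.(2020)]{CZ}
C.~Chan-Zheng, P.~Borja, N.~Monshizadeh and J.~M.~A. Scherpen (2020).
Exponential stability and tuning for a class of mechanical systems.
arXiv:2011.14543.

\bibitem[Ferguson et~al.(2019)]{FDM}
J.~Ferguson, A.~Donaire and R.~H. Middleton (2019). Kinetic-potential energy
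shaping for mechanical systems with applications to tracking. \emph{IEEE
Control Systems Letters}, 3(4), 960--965.

\bibitem[Forni and Sepulchre(2014)]{FS}
F.~Forni and R.~Sepulchre (2014). A differential Lyapunov framework for
contraction analysis. \emph{IEEE Trans. Automatic Control}, 59(3), 614--628.

\bibitem[Fujimoto et~al.(2003)]{FSS}
K.~Fujimoto, K.~Sakurama and T.~Sugie (2003). Trajectory tracking control of
port-controlled Hamiltonian systems via generalized canonical
transformations. \emph{Automatica}, 39(12), 2059--2069.

\bibitem[Khalil(2002)]{Khalil}
H.~K. Khalil (2002). \emph{Nonlinear Systems}, 3rd edition. Prentice Hall.

\bibitem[Reyes-B\'aez et~al.(2016)]{RSJ}
R.~Reyes-B\'aez, A.~van der Schaft and B.~Jayawardhana (2016). Tracking
control of fully-actuated mechanical port-Hamiltonian systems using sliding
manifolds and contraction. arXiv:1611.07302.

\bibitem[Reyes-B\'aez et~al.(2020)]{RSJP}
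R.~Reyes-B\'aez, A.~van der Schaft, B.~Jayawardhana and L.~Pan (2020). A
family of virtual contraction based controllers for tracking of
flexible-joints port-Hamiltonian robots: theory and experiments.
arXiv:2002.01542.

\bibitem[Reyes-B\'aez et~al.(2022)]{RSJ22}
R.~Reyes-B\'aez, A.~van der Schaft and B.~Jayawardhana (2022). Virtual
contractivity-based control of fully-actuated mechanical systems in the
port-Hamiltonian framework. \emph{Automatica}, 141, 110275.

\bibitem[Romero et~al.(2015)]{ROS}
J.~G. Romero, R.~Ortega and I.~Sarras (2015). A globally exponentially stable
tracking controller for mechanical systems using position feedback.
\emph{IEEE Trans. Automatic Control}, 60(3), 818--823.

\bibitem[Sadegh and Horowitz(1990)]{SH}
N.~Sadegh and R.~Horowitz (1990). Stability and robustness analysis of a
class of adaptive controllers for robotic manipulators. \emph{Int. J.
Robotics Research}, 9(3), 74--92.

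\bibitem[Slotine and Li(1987)]{SL}
J.-J.~E. Slotine and W.~Li (1987). On the adaptive control of robot
manipulators. \emph{Int. J. Robotics Research}, 6(3), 49--59.

\bibitem[Spong et~al.(1990)]{SOK}
M.~W. Spong, R.~Ortega and R.~Kelly (1990). Comments on ``Adaptive
manipulator control: a case study''. \emph{IEEE Trans. Automatic Control},
35(6), 761--762.

\bibitem[Wang and Slotine(2005)]{WS}
W.~Wang and J.-J.~E. Slotine (2005). On partial contraction analysis for
coupled nonlinear oscillators. \emph{Biological Cybernetics}, 92(1), 38--53.

\end{thebibliography}
\end{document}
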